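# How many channels does weighted Group Lasso need for a static EEG problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the rank of the weighting matrix can be in the weighted Group Lasso method of Elvetun, Nielsen and Sudheer. Each row of this matrix defines a *channel*, that is, a linear functional of the scalp potential. We consider heads with piecewise constant conductivity and at most one dipole in each of $s$ prescribed disjoint brain regions, whose union has connected complement. The least number of channels that distinguishes such sources at a given small positive resolution is exactly $7s$. For one dipole in a homogeneous or concentric-sphere head, seven fixed scalp integrals determine the dipole exactly, whereas the classical Gabor–Nelson equations use eight.

With $7s$ channels adapted to the grid, weighted Group Lasso has localization error $O(\varepsilon^{1/3})$, where $\varepsilon$ combines channel noise and grid error. No method has a better exponent with fewer than $8s$ channels, and $8s$ channels give $O(\varepsilon)$. The construction also gives a totally nonparallel immersion of $\mathbb R^3$ into $\mathbb R^7$, which settles the lowest-dimensional Euclidean case left open by Harrison.

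## 1 Introduction

In electroencephalography (EEG), one tries to locate brain activity from voltages recorded on the scalp. A primary current $J_p$ in a head $\Omega$ with conductivity $\sigma$ generates a potential $\phi$ satisfying

$$\nabla\cdot(\sigma\nabla\phi)=-\nabla\cdot J_p\ \text{ in }\Omega,\qquad \sigma\partial_n\phi=0\ \text{ on }\partial\Omega. \tag{1}$$

Focal activity is modelled by dipoles $J_p=q\delta_r$, with position $r$ and moment $q\in\mathbb R^3$. A choice of electrodes and of a grid of positions leads to a system $\mathsf A\mathbf x=\mathbf b$, with one group $\mathbf x_g\in\mathbb R^3$ of unknowns for each grid point.

Elvetun, Nielsen and Sudheer [3] introduce a weighting matrix $\mathsf B$, put $\mathsf C=\mathsf B\mathsf A$, and solve

$$\min_{\mathbf x}\Big\{\tfrac12\|\mathsf C\mathbf x-\mathsf B\mathbf b\|^2+\alpha\sum_{g\in G}\|\mathsf C_g\mathbf x_g\|\Big\}. \tag{2}$$

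Here $\mathsf C_g$ consists of the three columns of group $g$. Their uniqueness theorem for a single dipole asks only one thing of $\mathsf B$: the six columns of any two groups must be linearly independent [3, Assumption 3.1]. In their experiments, $\mathsf B$ is the identity or a pseudoinverse truncated to rank 150.

How far can the rank be reduced? True dipoles need not lie on the grid, so independence is needed throughout the source region. A dipole has six parameters, and the classical formulas for recovering it use eight measurements. We show that the answer is seven. Writing $r=(x,y,z)$, our channels are built from the seven harmonic polynomials

$$F_7(r)=\big(r,\ \nabla f(r),\ r\cdot\nabla f(r)-2f(r)\big), \tag{3}$$

where

$$f=\tfrac16\big(x^3-3xy^2+3z(x^2+y^2)-2z^3\big)+\tfrac1{600}\,z\,(3x^2y-y^3).$$

These channels can be realized exactly in homogeneous and concentric-sphere heads, and to any accuracy in the piecewise homogeneous heads of Section 3.

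That section treats $s$ prescribed regions with at most one dipole each. It determines the least number of channels at positive resolution and the best localization exponents. Section 4 shows that seven successful channels must be degenerate at every point, so that eight point electrodes in general position are not enough.

## 2 Theoretical background

### 2.1 The weighted Group Lasso formulation

Group Lasso is due to Yuan and Lin [14]. For $\mathsf B=\mathsf I$, problem (2) is the standardized version of Simon and Tibshirani [13]. General weighting operators were studied for scalar sources in [4] and for groups in [3]. The latter paper proves recovery of one group, and recovery by group pursuit of several groups with disjoint group images. It leaves a regularized version of the second result open. We need such a version with noise and prove it in Lemma 3.5.

### 2.2 Counting measurements

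Gabor and Nelson [5] recover a dipole in a homogeneous conductor by testing the boundary potential against harmonic polynomials of degrees one and two. This gives three equations for the moment and five for the position; see also [6]. Algebraic methods for several sources use harmonic test functions in a similar way [2]. We know of no earlier determination of the least number of test functions that works for every dipole.

The closest results come from geometry. Following work of Ghomi and Tabachnikov on totally skew embeddings [7], Harrison [8] calls an immersion *totally nonparallel* if tangent spaces at distinct points contain no parallel lines. As we will see, this is the independence assumption of [3]. Harrison shows that the least dimension $\mathrm{TN}(\mathbb R^3)$ admitting such an immersion of $\mathbb R^3$ is 7 or 8 [8, Table 1]. He also shows that no quadratic map attains 7 [8, Corollary 1.15].

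The local sufficient conditions in [8, 12] require a nonsingular second fundamental form, which is impossible for a threefold in $\mathbb R^7$. Our example has a singular second fundamental form everywhere, and its components are harmonic, as EEG requires. The shape of (3) is the standard parametrization of a Legendrian submanifold of projective space by a generating function; see [9].

## 3 Analysis

We study (2) in the following setting.

- The head $\Omega\subset\mathbb R^3$ is a bounded, connected, smooth domain. Finitely many disjoint smooth closed surfaces divide it into compartments, and $\sigma$ is a positive constant in each. The brain $\Omega_0$ is one compartment.
- The source regions $R_1,\dots,R_s\subset\Omega_0$ are disjoint compact sets, each containing a closed ball of diameter $d_0>0$. Their union $R$ has connected complement in $\Omega$. We choose the unit of length so that $R$ lies in the closed unit ball.
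- A source is *admissible* if it equals $\sum_jq_j\delta_{r_j}$ with $r_j\in R_j$ and $q_j\in\mathbb R^3$.
- A *channel* is a finite signed measure on $\partial\Omega$ of total mass zero, and $\mathsf B$ is a list of $k$ channels. On $m$ point electrodes, $\mathsf B$ is a $k\times m$ matrix with zero row sums, so the choice of reference is part of $\mathsf B$. Since (2) depends only on $\mathsf B^T\mathsf B$, counting rows is the same as counting rank.

For $r\in\Omega_0$, let $N(r,\cdot)$ solve $\nabla\cdot(\sigma\nabla N)=\delta_r$, with $\sigma\partial_nN=1/|\partial\Omega|$ and zero mean on $\partial\Omega$. The dipole $q\delta_r$ generates the potential $q\cdot\nabla_rN(r,\cdot)$. Its channel data are therefore $\mathsf C(r)q$, where

$$\mathsf C(r)=F'(r)\in\mathbb R^{k\times3},\qquad F(r)=\int_{\partial\Omega}N(r,e)\,d\mathsf B(e).$$

The map $F$ is harmonic in $\Omega_0$. For a finite grid $\{r_g\}_{g\in G}\subset R$, we have $\mathsf C_g=\mathsf C(r_g)$.

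We first record which maps $F$ are available. The argument is the classical duality proof of Runge approximation [10].

**Lemma 3.1** (Available channels).

*(a) Let $K\subset\Omega_0$ be compact with $\Omega\setminus K$ connected, and let $T$ be a distribution supported in $K$ with $T(1)=0$. If $e\mapsto T(N(\cdot,e))$ is constant on a nonempty open part of $\partial\Omega$, then $T(U)=0$ for every $U$ harmonic near $K$.*

*(b) Let $U$ be harmonic near $R$, and let a grid and $\tau>0$ be given. Some channel on finitely many electrodes has $\nabla F=\nabla U$ on the grid and $|\nabla F-\nabla U|\le\tau$ on $R$.*

*(c) Suppose that $\sigma$ is constant, or that the head consists of concentric spherical layers with innermost ball $\Omega_0$. For every harmonic polynomial $U$, some channel with smooth density has $\nabla F=\nabla U$ on $\Omega_0$.*

*Proof.* (a) The potential $\phi_T(e)=T(N(\cdot,e))$ solves $\nabla\cdot(\sigma\nabla\phi_T)=T$ with zero Neumann data. After subtracting a constant, its Cauchy data vanish on an open part of $\partial\Omega$. Unique continuation, together with the transmission conditions at the interfaces, gives $\phi_T=0$ in $\Omega\setminus K$. Hence $\phi_T$ is a distribution supported in $K$, and $T(U)=\sigma|_{\Omega_0}\,\phi_T(\Delta U)=0$.

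(b) Let $\mathcal L\subset C(R;\mathbb R^3)$ be spanned by the fields $\nabla_r\big(N(r,e)-N(r,\tilde e)\big)$ with $e,\tilde e\in\partial\Omega$. If a vector measure $\mu$ on $R$ annihilates $\mathcal L$, then (a), applied to $T=-\nabla\cdot\mu$, shows that it annihilates $\nabla U$. By the Hahn–Banach theorem, there are $l_i\in\mathcal L$ converging uniformly to $\nabla U$.

Let $\mathrm{ev}$ denote evaluation on the grid. The finite-dimensional space $\mathrm{ev}(\mathcal L)$ is closed, so it contains $\mathrm{ev}(\nabla U)$. Choose a linear right inverse $Z:\mathrm{ev}(\mathcal L)\to\mathcal L$. The fields $l_i+Z\,\mathrm{ev}(\nabla U-l_i)$ agree with $\nabla U$ on the grid and still converge to it.

(c) The polynomial $U$ extends from $\Omega_0$ to a solution of $\nabla\cdot(\sigma\nabla U)=0$ in $\Omega$. This is immediate for constant $\sigma$. For spheres, continue each solid harmonic $\varrho^lY_l$ through the layers in the form $(a\varrho^l+b\varrho^{-l-1})Y_l$. Green's formula gives

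$$U(r)=\text{const}-\int_{\partial\Omega}N(r,\cdot)\,\sigma\partial_nU\,dS,$$

so $-\sigma\partial_nU\,dS$ is the required channel. ∎

### 3.1 Group pursuit

We use the following version of the independence assumption, at a resolution $d\ge0$.

**Assumption 3.2.** *Whenever $r_j,\tilde r_j\in R_j$ and $|r_j-\tilde r_j|>d$ for all $j$, the $6s$ columns of $\mathsf C(r_1),\mathsf C(\tilde r_1),\dots,\mathsf C(r_s),\mathsf C(\tilde r_s)$ are linearly independent.*

For $d=0$, this says that different admissible sources give different data. For $s=1$ and $d=0$, it is [3, Assumption 3.1] for all grids at once. By [3, Theorem 3.2], every single dipole $\mathbf x^*$ on a grid is then the unique minimizer of $\sum_g\|\mathsf C_g\mathbf x_g\|$ subject to $\mathsf C\mathbf x=\mathsf C\mathbf x^*$.

Our first result is the construction on which the upper bounds rest.

**Theorem 3.3** (Seven harmonic polynomials). *The components of $F_7$ in (3) are harmonic. On the closed unit ball, $\|F_7'\|\le5$ and $\|F_7''\|\le6$. For all $r,\tilde r$ in this ball and all $q,\tilde q\in\mathbb R^3$,*

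$$\|F_7'(r)q-F_7'(\tilde r)\tilde q\|\ge\max\big\{|q-\tilde q|,\ 10^{-5}\,|q|\,|r-\tilde r|^3\big\}. \tag{4}$$

The first three channels give the moment. The next three give symmetric bilinear forms in the moment and the displacement $r-\tilde r$. No fourth symmetric form can remove all their nontrivial common zeros, but an antisymmetric one can. On those zeros, the quartic term in the last channel plays the role of such a form.

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Then $f=c+\psi/600$, where

$$c(w,z)=\tfrac16\big(\operatorname{Re}w^3+3z|w|^2-2z^3\big),\qquad\psi(w,z)=z\operatorname{Im}w^3.$$

Both polynomials are harmonic. The last component of $F_7$ is $\chi=c+\psi/300$, so all components are harmonic.

The constant tensors $c'''$ and $\psi''''$ have Frobenius norms $\sqrt{14}$ and $24$. On the unit ball it follows that $|\nabla\chi|\le1.9$ and that $\|f''\|$, $\|f'''\|$ and $\|\chi''\|$ are at most $3.8$. This gives the bounds on $F_7'$ and $F_7''$. We prove (4) in three steps.

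*Step 1: a nonsingular bilinear map.* For unit vectors $u=(w,z)$ and $v=(\omega,\xi)$, put

$$E=\xi w+z\omega+\bar w\bar\omega,\qquad H=\bar w\omega-2z\xi,\qquad P=|w||\omega|.$$

Expanding the squares shows that the vector

$$(\xi w+z\omega,\ \bar w\omega-z\xi)=(E,H/2)+(-\bar w\bar\omega,\ \bar w\omega/2)\in\mathbb C^2$$

has length $|u||v|=1$. Hence $1\le|E|+|H|/2+\sqrt5P/2$.

We also have $P+|z\xi|\le1$ and $P\le|H|+2|z\xi|$, so $3P\le2+|H|$. Since $1/2+\sqrt5/6<1$, we obtain

$$|E|+|H|\ge1-\sqrt5/3>\tfrac14. \tag{5}$$

*Step 2: the quartic term controls $\operatorname{Im}H$.* Since $\nabla c=(\bar w^2/2+zw,\ |w|^2/2-z^2)$, we have

$$c''(u)v=(E,\operatorname{Re}H).$$

Moreover,

$$\begin{aligned}
\nabla\psi(u)\cdot v&=\xi\operatorname{Im}w^3+3z\operatorname{Im}(w^2\omega),\\
\operatorname{Im}(w^2E)&=\xi\operatorname{Im}w^3+z\operatorname{Im}(w^2\omega)-|w|^2\operatorname{Im}H,\\
\operatorname{Im}(\bar wE)&=z\operatorname{Im}H-\operatorname{Im}(w^2\omega).
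\end{aligned}$$

These identities combine to give

$$\nabla\psi(u)\cdot v=(|w|^2+2z^2)\operatorname{Im}H+\operatorname{Im}\big((w^2-2z\bar w)E\big).$$

Now $|w|^2+2z^2\ge1$ and $|w^2-2z\bar w|\le\frac32(|w|^2+2z^2)$. Therefore $|\operatorname{Im}H|\le|\nabla\psi(u)\cdot v|+\frac32|E|$. Insert this in (5) and use $\frac52|E|+|\operatorname{Re}H|\le3|c''(u)v|$. By homogeneity, for all $u,v\in\mathbb R^3$,

$$\tfrac14|u|^3|v|\le3|u|^2|c''(u)v|+|\nabla\psi(u)\cdot v|. \tag{6}$$

*Step 3: arbitrary pairs of points.* Write $r=a+u$ and $\tilde r=a-u$, so that $|a|,|u|\le1$. Put

$$S=f'''(a)(u,q,\cdot)=c''(u)q+\tfrac1{600}\psi''''(a,u,q,\cdot),\qquad Q=\nabla\psi(u)\cdot q.$$

Since $f''$ has degree two, $(f''(r)-f''(\tilde r))q=2S$.

Expand $f(a+u)=\sum_{i=0}^4f_i(u)$ in homogeneous polynomials, so that $f_4=\psi/600$. Euler's identity gives

$$\chi(a+u)=a\cdot\nabla f(a+u)+\sum_{i=0}^4(i-2)f_i(u).$$

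The quadratic term of the sum vanishes for every midpoint $a$. The terms of odd degree have even gradients, which cancel in the difference between $u$ and $-u$. Hence

$$\big(F_7'(r)-F_7'(\tilde r)\big)q=\big(0,\ 2S,\ 2a\cdot S+Q/150\big).$$

Let $n$ be the length of this vector. Then $|S|\le n/2$ and $|Q|\le150\sqrt2\,n$. By (6),

$$\tfrac14|u|^3|q|\le3|S|+\tfrac{72}{600}|u|^3|q|+|Q|.$$

Thus $|u|^3|q|/8\le250\,n$, that is, $n\ge|q||r-\tilde r|^3/16000$.

Finally, let $\Delta$ be the left-hand side of (4). The first three components give $\Delta\ge|q-\tilde q|$. Consequently $n\le\Delta+5|q-\tilde q|\le6\Delta$, and (4) follows. ∎

For comparison, let $\mathcal S_0$ be the five-dimensional space of traceless symmetric matrices with the Frobenius norm, and put $u\odot v=(uv^T+vu^T)/2$. The Gabor–Nelson channels correspond to

$$F_8(r)=\big(r,\ \tfrac12rr^T-\tfrac16|r|^2I\big)\in\mathbb R^3\times\mathcal S_0.$$

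The traceless part of $u\odot v$ has squared norm $\frac12|u|^2|v|^2+\frac16(u\cdot v)^2$. On the unit ball we thus have $\|F_8'\|\le\sqrt{5/3}$ and $\|F_8''\|\le1$. Arguing as in the last paragraph of the proof above,

$$\|F_8'(r)q-F_8'(\tilde r)\tilde q\|\ge\max\big\{|q-\tilde q|,\ \tfrac14|q|\,|r-\tilde r|\big\}. \tag{7}$$

For several regions and $k_0\in\{7,8\}$, we define a map $F^\circ$ with values in $(\mathbb R^{k_0})^s$. Near $R_j$, its $j$th block is $F_{k_0}$ and its other blocks are zero. This map is harmonic near $R$, so Lemma 3.1(b) applies to each component.

**Theorem 3.4** (Least number of channels).

*(a) For $0<d<d_0$, the least number of channels for which Assumption 3.2 can hold is $7s$. It is attained with finitely many electrodes.*

*(b) For $s=1$ and the heads of Lemma 3.1(c), the least number is $7$ also when $d=0$.*

The lower bound adapts the vector bundle argument of [7, 8] to several regions. For $s=1$ it is elementary: with six channels, the determinant of $[\mathsf C(a+u),\mathsf C(a-u)]$ is odd in $u$, and so it vanishes somewhere on each sphere around $a$.

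*Proof.* Suppose that Assumption 3.2 holds with $0\le d<d_0$. Let $a_j$ be the centre of a ball of diameter $d_0$ in $R_j$, and let $u_j$ run over a circle of radius $d_0/2$ around the origin. The columns of the matrices $\mathsf C(a_j\pm u_j)$ span a subspace of $\mathbb R^k$ of dimension $6s$. It is unchanged when any $u_j$ changes sign, so these subspaces form a vector bundle $V$ over $(\mathbb{RP}^1)^s$.

The columns of $\mathsf C(a_j+u_j)+\mathsf C(a_j-u_j)$ are even in $u_j$, and those of the difference are odd. Hence $V$ is the sum of a trivial bundle and three copies of the Möbius bundle of each factor.

The mod 2 cohomology of the base is $\mathbb Z_2[t_1,\dots,t_s]/(t_1^2,\dots,t_s^2)$. The Whitney product formula [11] gives the total Stiefel–Whitney class

$$w(V^\perp)=\prod_j(1+t_j)^{-3}=\prod_j(1+t_j).$$

Its term of degree $s$ is nonzero. The rank $k-6s$ of $V^\perp$ is therefore at least $s$.

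For the upper bound in (a), take $k_0=7$ and choose $\mathsf B$ with $\|\mathsf C-(F^\circ)'\|\le\tau$ on $R$. Consider positions as in Assumption 3.2, and moments $q_j,\tilde q_j$ whose largest length is $1$. Apply (4) to a block in which this length is attained. This gives

$$\Big\|\sum_j\big(\mathsf C(r_j)q_j-\mathsf C(\tilde r_j)\tilde q_j\big)\Big\|\ge10^{-5}d^3-2s\tau,$$

which is positive for small $\tau$.

For (b), Lemma 3.1(c) provides $\mathsf C=F_7'$ exactly, and (4) applies. ∎

By (4), the restriction of $F_7$ to the open unit ball is a totally nonparallel immersion. The ball is diffeomorphic to $\mathbb R^3$. Together with Harrison's lower bound, this proves

$$\mathrm{TN}(\mathbb R^3)=7.$$

In particular, a totally nonparallel immersion can exist in a dimension where no quadratic one does.

### 3.2 Group Lasso

We now allow noise and dipoles off the grid. The *group image* of [3] can be written as

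$$\zeta_g=\{\tilde g\in G:\mathsf C_{\tilde g}^T\mathsf C_g\ne0\}.$$

We call a group *active* in $\mathbf x$ if $\mathsf C_g\mathbf x_g\ne0$. The next lemma holds for any matrix $\mathsf C$. Its first part is the regularized statement left open in [3].

**Lemma 3.5** (Disjoint groups). *Let $\mathbf x^*$ be supported on $J\subset G$, where the sets $\zeta_g$, $g\in J$, are pairwise disjoint. For $g\in J$, assume that $m_g=\|\mathsf C_g\mathbf x_g^*\|>\alpha>0$, and put $\mathbf n_g=\mathsf C_g\mathbf x_g^*/m_g$.*

*(a) If $\mathsf B\mathbf b=\mathsf C\mathbf x^*$, then (2) is solved by the vector $\mathbf x_\alpha$ with groups $(1-\alpha/m_g)\mathbf x_g^*$ for $g\in J$, and zero otherwise.*

*(b) Suppose that $\|\mathsf B\mathbf b-\mathsf C\mathbf x^*\|\le\varepsilon$, where $\varepsilon<\alpha$ and $\varepsilon<m_g-\alpha$ for all $g\in J$. Let $\mathbf x$ solve (2). Then each $\zeta_g$, $g\in J$, contains an active group. Every active group $\tilde g$ lies in some $\zeta_g$, $g\in J$, and satisfies*

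$$\left\|\frac{\mathsf C_{\tilde g}\mathbf x_{\tilde g}}{\|\mathsf C_{\tilde g}\mathbf x_{\tilde g}\|}-\mathbf n_g\right\|\le\frac{2\varepsilon}{\alpha}. \tag{8}$$

*Proof.* Let $\Pi_g$ be the orthogonal projection onto the range of $\mathsf C_g$, and put $\eta=(\mathsf B\mathbf b-\mathsf C\mathbf x)/\alpha$. The vector $\mathbf x$ solves (2) exactly when $\mathsf C^T\eta$ is a subgradient of $\sum_g\|\mathsf C_g\mathbf x_g\|$. This means that $\|\Pi_g\eta\|\le1$ for all $g$, and $\Pi_g\eta=\mathsf C_g\mathbf x_g/\|\mathsf C_g\mathbf x_g\|$ for active $g$.

(a) For $\mathbf x_\alpha$, the scaled residual is $\eta^*=\sum_{g\in J}\mathbf n_g$. By disjointness, $\Pi_{\tilde g}\eta^*=\Pi_{\tilde g}\mathbf n_g$ if $\tilde g\in\zeta_g$, and $\Pi_{\tilde g}\eta^*=0$ if $\tilde g$ lies in none of these sets. Since $g\in\zeta_g$ for $g\in J$, the optimality conditions hold. For the same reason, the $\mathbf n_g$ are orthonormal.

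(b) Monotonicity of subgradients gives $(\eta-\eta^*,\mathsf C\mathbf x-\mathsf C\mathbf x_\alpha)\ge0$. We also have

$$\alpha(\eta-\eta^*)+(\mathsf C\mathbf x-\mathsf C\mathbf x_\alpha)=\mathsf B\mathbf b-\mathsf C\mathbf x^*.$$

Both terms on the left therefore have norm at most $\varepsilon$. It follows that $(\mathsf C\mathbf x,\mathbf n_g)\ge m_g-\alpha-\varepsilon>0$, so $\zeta_g$ contains an active group.

Let $\mathbf n$ be the normalized image of an active group $\tilde g$. Then $(\eta,\mathbf n)=1$, and so $(\eta^*,\mathbf n)\ge1-\varepsilon/\alpha>0$. Hence $\tilde g\in\zeta_g$ for some $g\in J$, and $(\eta^*,\mathbf n)=(\mathbf n_g,\mathbf n)$. Using $(\eta,\mathbf n_g)\le1$, we find

$$0\le(\eta,\mathbf n-\mathbf n_g)\le-\tfrac12\|\mathbf n-\mathbf n_g\|^2+\frac\varepsilon\alpha\|\mathbf n-\mathbf n_g\|,$$

which gives (8). ∎

We can now bound the two errors reported in [3]: the dipole localization error and the dipole orientation error.

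**Theorem 3.6** (Localization and orientation errors). *Let $(k_0,\theta)$ be $(7,1/3)$ or $(8,1)$. Suppose that every point of each $R_j$ is within distance $h\le1$ of a grid point in $R_j$. There is a matrix $\mathsf B$ with $k_0s$ rows, on finitely many electrodes, such that $\|\mathsf C(r)\|\le6$ on $R$ and the following holds.*

*Let $\sum_jq_j\delta_{r_j}$ be admissible, let $\|\mathsf B\mathbf b-\sum_j\mathsf C(r_j)q_j\|\le\varepsilon$, and assume that*

$$\bar\varepsilon:=\varepsilon+7h\sum_j|q_j|<\alpha\le\tfrac12\min_j|q_j|.$$

*Then every solution of (2) has an active group in each region, and every active group $g$ in $R_j$ satisfies*

$$|r_g-r_j|\le h+100\,(\bar\varepsilon/\alpha)^\theta,\qquad\angle(\mathbf x_g,q_j)\le32\,\bar\varepsilon/\alpha.$$

*For $s=1$ and the heads of Lemma 3.1(c), one list of $k_0$ channels with smooth densities has this property for all grids.*

*Proof.* By Lemma 3.1(b), choose $\mathsf B$ with $\mathsf C=(F^\circ)'$ on the grid and $\|\mathsf C-(F^\circ)'\|\le h$ on $R$. For the last assertion, use Lemma 3.1(c) instead.

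Let $r_{g_j}\in R_j$ be a grid point within distance $h$ of $r_j$. Define $\mathbf x^*$ by $\mathbf x^*_{g_j}=q_j$, with all other groups zero. Since $\|F_{k_0}''\|\le6$, we have $\|\mathsf C(r_j)-\mathsf C_{g_j}\|\le7h$. Hence $\|\mathsf B\mathbf b-\mathsf C\mathbf x^*\|\le\bar\varepsilon$.

Different regions use different blocks, so $\zeta_{g_j}$ contains only groups in $R_j$. Also $m_{g_j}\ge|q_j|\ge2\alpha$. Lemma 3.5(b) therefore applies.

For an active $g$ in $R_j$, put $p=\mathbf x_g/\|\mathsf C_g\mathbf x_g\|$ and $\tilde p=q_j/m_{g_j}$. Then $|p|\ge1/5$, and (8) reads

$$\|F_{k_0}'(r_g)p-F_{k_0}'(r_{g_j})\tilde p\|\le2\bar\varepsilon/\alpha.$$

For $k_0=7$, inequality (4) gives $|r_g-r_{g_j}|^3\le10^6\bar\varepsilon/\alpha$. For $k_0=8$, inequality (7) gives $|r_g-r_{g_j}|\le40\bar\varepsilon/\alpha$. In both cases,

$$\angle(p,\tilde p)\le\pi|p-\tilde p|/|p|\le10\pi\bar\varepsilon/\alpha.\qquad∎$$

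The exponent $1/3$ is forced by the number of channels. To show this, we define for $a\in\Omega_0$ the linear map

$$\Lambda_a:\mathbb R^3\times\mathcal S_0\to\mathbb R^k,\qquad\Lambda_a(p,M)=F'(a)p+M:F''(a),$$

where $M:F''=\sum_{i,l}M_{il}\,\partial_i\partial_lF$. Harmonicity means that $I:F''=0$.

We also use Maxwell's representation of a quadrupole. If a symmetric matrix $M$ has eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$ and orthonormal eigenvectors $e_1,e_2,e_3$, then

$$M=\lambda_2I+u\odot v,\qquad u,v=\sqrt{\lambda_1-\lambda_2}\,e_1\pm\sqrt{\lambda_2-\lambda_3}\,e_3. \tag{9}$$

Both vectors are nonzero unless $M$ is a multiple of $I$.

**Theorem 3.7** (Fewer than $8s$ channels). *Fix any $\mathsf B$ with $k<8s$ channels for which no nonzero admissible source gives zero data. Let $a_j$ be interior points of $R_j$. There are unit vectors $v_j$, vectors $p_j$, and vectors $u_j$ that are not all zero, such that the sources*

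$$J_t=\sum_j(v_j+tp_j)\,\delta_{a_j+tu_j}\quad\text{and}\quad J_{-t}$$

*give data that differ by $O(|t|^3)$. Consequently, for some $\kappa>0$ and all small noise levels $\varepsilon$, every method based on these channels has worst-case localization error at least $\kappa\varepsilon^{1/3}$.*

*Proof.* Since $k<8s$, there is a nontrivial relation $\sum_j\Lambda_{a_j}(p_j,M_j)=0$. Some $M_j$ is nonzero, because otherwise $\sum_jp_j\delta_{a_j}$ would give zero data.

By (9), we can write $M_j-u_j\odot v_j\in\mathbb RI$ with $|v_j|=1$, where $u_j=0$ exactly when $M_j=0$. The data $y(t)$ of $J_t$ depend smoothly on $t$, and

$$y'(0)=\sum_j\big(F'(a_j)p_j+F''(a_j)(u_j,v_j)\big)=\sum_j\Lambda_{a_j}(p_j,M_j)=0.$$

Hence $y(t)-y(-t)=O(|t|^3)$.

Take $t$ to be a small constant times $\varepsilon^{1/3}$. The midpoint of $y(t)$ and $y(-t)$ is then within $\varepsilon$ of both. Any estimate computed from it has a position error of at least $t\max_j|u_j|$ for one of the two sources. ∎

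## 4 Consequences for point electrodes

A channel may combine many electrodes. We now take $s=1$ and ask whether the seven voltage differences of eight electrodes can replace $F_7$. The obstacle is that seven successful channels must be degenerate everywhere.

**Theorem 4.1** (Degeneracy of seven channels). *Let $k=7$, and suppose that $\Lambda_a$ has rank $7$ at some $a\in\Omega_0$. Then every neighbourhood of $a$ contains a point $r\ne a$ for which the six columns of $\mathsf C(a)$ and $\mathsf C(r)$ are linearly dependent.*

*Proof.* We may assume that $\mathsf C(a)$ is injective. Let $\Pi$ be the orthogonal projection onto the four-dimensional orthogonal complement $W$ of its range. The map $L(M)=\Pi(M:F''(a))$ sends the symmetric matrices onto $W$. Its kernel has dimension two and contains $I$. By (9), the kernel is spanned by $I$ and $u_0\odot v_0$ for some unit vectors $u_0,v_0$.

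Consider $\Phi(u,v)=L(u\odot v)$ on the four-dimensional affine space $(u_0+u_0^\perp)\times(v_0+v_0^\perp)$. We claim that $(u_0,v_0)$ is an isolated zero of nonzero local degree.

Suppose first that $u_0$ and $v_0$ are independent. A vector $(\dot u,\dot v)$ in the kernel of $\Phi'(u_0,v_0)$ satisfies

$$\dot u\odot v_0+u_0\odot\dot v=\mu\,u_0\odot v_0+\nu I$$

for some $\mu,\nu$. Evaluating these quadratic forms at $u_0\times v_0$ gives $\nu=0$. Restricting them to $u_0^\perp$ gives $(\dot u\cdot x)(v_0\cdot x)=0$ for all $x\perp u_0$. The second factor is not identically zero on this plane, and $\dot u$ lies in it, so $\dot u=0$. In the same way $\dot v=0$. The zero is thus isolated, with degree $\pm1$.

If $u_0$ and $v_0$ are parallel, we may take $u_0=v_0=(0,1)\in\mathbb C\times\mathbb R$, and write $u=(w,1)$, $v=(\omega,1)$. Then $L$ has the same kernel as

$$M\mapsto\big(2M_{13}+2iM_{23},\ M_{11}-M_{22}+2iM_{12}\big).$$

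Up to a linear isomorphism, $\Phi$ is therefore $(w,\omega)\mapsto(w+\omega,w\omega)$. This map has an isolated zero of degree $2$, which proves the claim.

As $t\to0$, the maps $t^{-1}\Pi\,\mathsf C(a+tu)v$ converge to $\Phi$ locally uniformly. By stability of the degree, they have a zero near $(u_0,v_0)$ for all small $t\neq0$. At such a zero, $u$ and $v$ are nonzero and $\mathsf C(a+tu)v$ lies in the range of $\mathsf C(a)$. ∎

**Corollary 4.2** (Electrodes in general position). *Fix $a\in\Omega_0$.*

*(a) For every placement of at most seven electrodes, and for an open dense set of placements of eight, no $\mathsf B$ on these electrodes distinguishes all dipoles in any ball around $a$.*

*(b) For an open dense set of placements of nine electrodes, there are a matrix $\mathsf B$ with eight rows, a ball around $a$, and $\kappa>0$ such that, in this ball,*

$$\|\mathsf C(r)q-\mathsf C(\tilde r)\tilde q\|\ge\kappa\big(|q-\tilde q|+|q||r-\tilde r|\big).$$

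*Proof.* Every channel on $m$ electrodes is a combination of $m-1$ voltage differences. For $m\le7$, the lower bound in Theorem 3.4 applies.

For $e\in\partial\Omega$, put $\ell(e)=\big(\nabla_rN(a,e),\nabla_r^2N(a,e)\big)\in\mathbb R^3\times\mathcal S_0$. Suppose that $\ell$ maps a nonempty open part of $\partial\Omega$ into an affine hyperplane with normal $(p,M)\ne0$. Lemma 3.1(a), with $K=\{a\}$, then gives $p\cdot\nabla U(a)+M:U''(a)=0$ for all harmonic $U$. This fails for some harmonic polynomial of degree at most two.

Choosing the electrodes one at a time, we conclude that $\ell(e_1),\dots,\ell(e_m)$ are affinely independent for an open dense set of placements, whenever $m\le9$. For the $m-1$ differences, $\Lambda_a$ then has rank $m-1$. If $m=8$, Theorem 4.1 completes the proof of (a).

If $m=9$, an invertible change of channels gives $F(r)=\text{const}+F_8(r-a)+Y(r)$, where $Y$ and its first two derivatives vanish at $a$. On a ball of radius $\rho$ around $a$,

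$$\|Y'(r)q-Y'(\tilde r)\tilde q\|\le O(\rho)\big(|q-\tilde q|+|q||r-\tilde r|\big).$$

For small $\rho$, part (b) follows from (7). ∎

## 5 Conclusion

In the head models considered here, with at most one dipole in each of $s$ prescribed regions, the rank of the weighting matrix has two thresholds. Below $7s$, some sources at well separated positions give identical data. With $7s$ suitable channels, weighted Group Lasso localizes with exponent $1/3$, and no method improves this exponent until the rank reaches $8s$. At that rank the error becomes linear.

These results concern ranks and exponents. The constants have not been optimized, and we have made no numerical experiments. Noise is measured after $\mathsf B$ has been applied, and Lemma 3.1(b) bounds neither the norm of $\mathsf B$ nor the number of electrodes. It remains open whether seven fixed channels give exact identification ($d=0$) in every head, and how many channels are needed for several dipoles that are not confined to separate regions. General upper bounds of the latter kind, without sharp counts, can be approached through the theory of inverse problems on manifolds [1].
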